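# UNIMODALITY OF THE SPIKE AND SLAB POSTERIOR FOR GAUSSIAN CONDITIONAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a Gaussian conditional random field with $p$ outcomes, $q$ covariates, and a spike and slab Lasso prior. Gan, Narisetty and Liang (2022) bounded the error of all points of high posterior density, for a sample size $n$ much larger than $p$ and under a spectral norm constraint. They left open whether these points include only one stationary point. We show that the answer depends on the prior mixing weight. With a fixed weight, there can be several such modes, and the maximum a posteriori (MAP) estimator can select a false edge. With a weight polynomially small in $p+q$, the posterior has exactly one stationary point on the whole unconstrained parameter space. This point recovers the signed graph without mutual incoherence, has entrywise error of order $\sqrt{\log(p+q)/n}$, and attracts the EM algorithm geometrically from every starting value. For bounded model constants, these results need only $n\gtrsim d^2\log(p+q)$, where $d$ is the largest degree of an outcome, and signals of the order of the entrywise error.

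*Key words and phrases:* EM algorithm, Gaussian conditional random field, nonconvex regularization, spike and slab Lasso prior, unimodality.

## 1. Introduction

A Gaussian conditional random field (GCRF) describes the direct links among outcomes $Y\in\mathbb R^p$, and between the outcomes and covariates $X\in\mathbb R^q$, while leaving the graph of $X$ unspecified. For the $\ell_1$-penalized likelihood, Yuan and Zhang (2014) obtained Frobenius norm rates, and Wytock and Kolter (2013) proved graph recovery under mutual incoherence.

Gan, Narisetty and Liang (2022), henceforth GNL, studied this model under the spike and slab Lasso prior of Ročková and George (2018). Their Theorem 1 gives a Frobenius norm rate throughout the high posterior density (HPD) region. Their Theorem 2 finds one stationary point with the correct graph, but does not identify it with the MAP estimator or with the output of an algorithm. Their Theorem 3 gives uniqueness within the HPD region, after the likelihood is raised to the power $1/\log(p+q)$. The analysis requires $p\log(p+q)=o(n)$ and constrains the spectral norm of the precision matrix. Shen, Solís-Lemus and Deshpande (2024) later established posterior contraction in the Frobenius norm, which does not determine the number or the supports of the modes.

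More is known without covariates. Loh and Wainwright (2017, Corollary 4) prove uniqueness of the stationary point of a concave-penalized Gaussian likelihood inside a spectral ball of radius $\sqrt{2/\mu}$, where $\mu$ is the maximal concavity of the penalty. On this ball the objective is convex. Gan, Narisetty and Liang (2019) argue similarly for the spike and slab Lasso, but they bound the concavity of the log prior by $(1/v_0-1/v_1)/4$, whereas its maximum is $(1/v_0-1/v_1)^2/4$; here $v_0$ and $v_1$ are the prior scales. At the scales used by GNL, $\mu$ is of order $\log(p+q)$, so the ball eventually excludes the truth. Other results follow a particular sequence of iterates. Those of Sun et al. (2018) need a sample size exceeding the total number of edges, and those of Fan, Xue and Zou (2014) and Arenaza, Samengo and Risau-Gusman (2026) need an accurate initial estimate.

In this paper, we describe the ordinary posterior on its entire parameter space, allowing both $p$ and $q$ to be far larger than $n$. We first remove the spectral constraint and the restriction on $p$ from Theorem 1 of GNL, and extend it to all stationary points. Our main result, Theorem 2, then shows that the posterior density decreases strictly along every ray from a single point, which has the correct signed graph. To our knowledge, such a statement is new even without covariates. We deduce global convergence of the EM algorithm. Finally, we show that neither the order of our condition on the mixing weight nor that of our condition on the slab can be relaxed.

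## 2. Bayesian Regularization Without a Side Constraint

### 2.1. Model formulation

We observe $n$ independent copies of $Z=(Y,X)$, where
$$Y\mid X\sim \mathcal N(B^TX,\Lambda^{-1}),\qquad B=-\Theta\Lambda^{-1},$$
with $\Lambda\succ0$ and $\Theta\in\mathbb R^{q\times p}$. Put $N=p+q\ge2$. Let $\mathcal V$ be the space of symmetric $N\times N$ matrices with zero $xx$-block, equipped with the trace inner product. We write the parameter as
$$\Phi=\begin{pmatrix}\Lambda&\Theta^T\\ \Theta&0\end{pmatrix}\in\mathcal P:=\{\Phi\in\mathcal V:\Lambda\succ0\}.$$
The blocks of $\Delta\in\mathcal V$ are denoted by $\Delta_\Lambda$ and $\Delta_\Theta$. Index pairs $(a,b)$ always lie outside the $xx$-block.

With $S=n^{-1}\sum_iZ_iZ_i^T$, the log-likelihood is $-(n/2)f(\Phi)$ up to a constant, where
$$f(\Phi)=-\log\det\Lambda+\langle S,\Phi\rangle+\mathrm{tr}(\Lambda^{-1}\Theta^TS_{xx}\Theta).$$
Its gradient in $\mathcal V$ is
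$$\nabla f(\Phi)=S-G(\Phi),\qquad G(\Phi)=\begin{pmatrix}\Lambda^{-1}+B^TS_{xx}B&B^TS_{xx}\\ S_{xx}B&S_{xx}\end{pmatrix}.\tag{2.1}$$

### 2.2. The prior and its penalty

As in GNL, the diagonal of $\Lambda$ has a flat prior, and every other free entry contributes the factor
$$\pi_{\rm SS}(\theta)=\frac{\eta}{2v_1}e^{-|\theta|/v_1}+\frac{1-\eta}{2v_0}e^{-|\theta|/v_0},\qquad v_1>v_0>0,\quad 0<\eta<1.$$
We place no bound on $\|\Lambda\|_2$. Define
$$\lambda_0=\frac1{nv_0},\quad \lambda_1=\frac1{nv_1},\quad \alpha=\frac{\lambda_0}{\lambda_1},\quad \omega=\frac{1-\eta}{\eta}\,\alpha,\quad m=n(\lambda_0-\lambda_1),\quad \tau=\frac{\log\omega}{m}.$$
Thus $\tau$ is the point at which the two mixture components cross. The normalized penalty is
$$\rho(t):=\frac1n\log\frac{\pi_{\rm SS}(0)}{\pi_{\rm SS}(t)}=\lambda_1t+g(t),\qquad g(t)=\frac1n\log\frac{1+\omega}{1+\omega e^{-mt}},\qquad t\ge0.$$

**Proposition 1.** *We have $\lambda_1\le\rho'\le\lambda_0$. If $\eta\le1/2$, then $\tau>0$, and*

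*(a) $\rho'(t)\ge(\lambda_0+\lambda_1)/2$ for $0\le t\le\tau$;*

*(b) for $s\ge2\tau$ and $t\ge0$, $\rho'(s)\le2\lambda_1$ and $|\rho'(t)-\rho'(s)|\le\lambda_0\min\{1,2|t-s|/\tau\}$;*

*(c) $g$ is increasing, $g(\infty)\le n^{-1}\log(\alpha/\eta)$, and $g(\infty)-g(\tau)=n^{-1}\log2$.*

### 2.3. MAP estimator, stationary points, and the EM algorithm

Up to a constant, the negative log posterior is $L=(n/2)F$, where
$$F(\Phi)=f(\Phi)+\sum_{a\ne b}\rho(|\Phi_{ab}|).$$
A MAP estimator minimizes $L$ over $\mathcal P$, and a local mode is a local minimizer of $L$. Let $w(\Phi)_{ab}=\rho'(|\Phi_{ab}|)$ for $a\neq b$, and let $w(\Phi)$ vanish on the diagonal. We call $\Phi$ *stationary* if
$$\nabla f(\Phi)+w(\Phi)\circ z=0$$
for a subgradient $z$ of the entrywise $\ell_1$-norm at $\Phi$, where $\circ$ is the entrywise product. Every local mode is stationary. When the mixture labels are treated as missing data, the EM algorithm with exact M-steps is
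$$\Phi^{(t+1)}\in\operatorname*{argmin}_{\Phi\in\mathcal P}\Big\{f(\Phi)+\sum_{a\ne b}w(\Phi^{(t)})_{ab}|\Phi_{ab}|\Big\}.\tag{2.2}$$

## 3. Theoretical Results

Suppose that the data are generated under a parameter $\Phi^0$. Following GNL, set
$$\mathrm{HPD}=\{\Phi\in\mathcal P:L(\Phi)\le L(\Phi^0)\}.$$
All proofs are given in the Supplementary Material below.

**Notation.** For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_2$ is the spectral norm, and $|||\cdot|||_1$ is the largest absolute column sum. The $j$th column of $\Delta$ is $\Delta_j$. Let $S_0$ be the support of $\Phi^0$, including the diagonal of $\Lambda^0$. Let $S_{0j}$ be the support of $\Phi^0_j$, and put $d=\max_{j\le p}|S_{0j}|$. The smallest magnitude of a nonzero off-diagonal entry of $\Phi^0$ is $\theta^0_{\min}$. Write $\Psi=(\Lambda^0)^{-1}$, $B^0=-\Theta^0\Psi$, $\Sigma^0=\mathrm{Cov}(Z)$, and
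$$\delta_n=\sqrt{\log(N)/n}.$$

Let $H=\mathbb E\nabla^2f(\Phi^0)$, regarded as a linear map on $\mathcal V$. Define $c_H$ and $c_I$ as the smallest numbers such that
$$\|D\|_\infty\le c_H\|(HD)_{S_0}\|_\infty,\qquad \|HD\|_\infty\le c_I\|(HD)_{S_0}\|_\infty$$
for all $D\in\mathcal V$ supported on $S_0$. Thus $c_H$ is the $\ell_\infty$ operator norm of $(H_{S_0S_0})^{-1}$. The number $c_I$ is the larger of one and the operator norm of $H_{S_0^cS_0}(H_{S_0S_0})^{-1}$. Mutual incoherence requires the latter norm to be below one; we allow any value.

### 3.1. Preliminary results

Fix $K\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

**Assumption 1.** *For all $u$, $\mathbb Ee^{u^TX}\le e^{K\|u\|_2^2/2}$, and the eigenvalues of $\Sigma^0$ lie in $[1/K,K]$.*

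**Assumption 2.** *The quantities $|||\Psi|||_1$, $|||\Theta^0|||_1$, and $c_H$ are at most $K$.*

Assumption 1 is the well-conditioned sub-Gaussian setting in which GNL justify their design condition. By the Schur complement formula, it gives $\|\Lambda^0\|_2\le K$, $\|\Psi\|_2\le K$, and $\|B^0\|_2\le K^2$. The quantities in Assumption 2 correspond to their $c_{\Lambda^0}$, $c_{\Theta^0}$, and $c_H$. No sparsity is assumed for the graph of $X$.

**Lemma 1.** *Under Assumption 1, if $C\delta_n\le\lambda_1\le1$, then with probability at least $1-N^{-2}$,*
$$\|S-\Sigma^0\|_\infty\le\lambda_1/8,\qquad\|G(\Phi^0)-\Sigma^0\|_\infty\le\lambda_1/8,\tag{3.1}$$
$$\|u\|_2^2\le2K\,u^TG(\Phi^0)u+\lambda_1^2\|u\|_1^2\quad\text{for all }u\in\mathbb R^N.\tag{3.2}$$

For $\Phi,\Phi^*\in\mathcal P$ and $\Delta=\Phi-\Phi^*$, define
$$\mathcal D(\Phi,\Phi^*)=f(\Phi)-f(\Phi^*)-\langle\nabla f(\Phi^*),\Delta\rangle,\qquad Q(\Phi,\Phi^*)=\mathcal D(\Phi,\Phi^*)+\frac{\lambda_1}2\|\Delta_{S_0^c}\|_1.$$
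Given the covariates, $(n/2)\mathcal D$ is the Kullback–Leibler divergence between the two models. Yuan and Zhang (2014) and GNL control the curvature of $f$ on a small Frobenius ball, which is too small to contain the estimator when $p\gg n$. The next bound holds everywhere, and separates over the outcomes.

**Lemma 2.** *For all $\Phi,\Phi^*\in\mathcal P$,*
$$\mathcal D(\Phi,\Phi^*)\ge\frac12\sum_{j=1}^p\frac{\Delta_j^TG(\Phi^*)\Delta_j}{\|\Lambda^*\|_2+\|\Delta_j\|_1}.$$
*The same holds when every $\|\Delta_j\|_1$ is replaced by $\|\Delta\|_F$.*

Call a set $T$ of pairs *$k$-sparse* if $T=\{(a,j),(j,a):j\le p,\ a\in T_j\}$ for some sets $T_j$ of size at most $k$. For example, $S_0$ is $d$-sparse.

**Lemma 3.** *Suppose that Assumption 1 holds, $\|\Lambda^*\|_2\le2K$, and $\|G(\Phi^*)-\Sigma^0\|_\infty\le2\lambda_0$. Let $k\ge d$ satisfy $\alpha^2k\lambda_0\le1/(1156K)$. If $h\in\mathcal V$ has entries in $[0,1]$ and is supported on a $k$-sparse set, then for all $\Phi\in\mathcal P$,*
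$$\lambda_0\sum_{a,b}h_{ab}|\Delta_{ab}|\le\frac14Q(\Phi,\Phi^*)+64K^2\lambda_0^2\|h\|_F^2.$$

### 3.2. Rate of convergence for the HPD and for all stationary points

**Theorem 1.** *Let $\varepsilon_n=\lambda_0\sqrt{|S_0|}$. Suppose that Assumption 1 holds, $\lambda_1\ge C\delta_n$, and*
$$\min\{\alpha^2d\lambda_0,\ \varepsilon_n\}\le c.$$
*With probability at least $1-N^{-2}$, a MAP estimator exists, every problem (2.2) has a solution, and every $\Phi\in\mathcal P$ that is stationary or belongs to the HPD region satisfies*
$$\mathcal D(\Phi,\Phi^0)\le C\varepsilon_n^2,\qquad\|\Phi-\Phi^0\|_F\le C(\varepsilon_n+\varepsilon_n^2).$$

Take $\lambda_0\asymp\lambda_1\asymp\delta_n$. In the regime of GNL, $\varepsilon_n\to0$, and we obtain their rate without the spectral constraint. If instead $p\gg n\gtrsim d^2\log N$, the divergence per outcome, $\mathcal D/p$, is still $O(d\log(N)/n)$.

### 3.3. Unimodality of the posterior and sparsistency of the MAP estimator

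**Theorem 2** (Global unimodality). *Suppose that Assumptions 1 and 2 hold, and that*

*(i) the hyperparameters satisfy $\lambda_1\ge C\delta_n$, $\alpha\ge7c_I$, $\eta\le1/2$, and $\tau\ge256K^2\lambda_0$;*

*(ii) $\theta^0_{\min}\ge3\tau$;*

*(iii) $\alpha^2d\lambda_0\le c$.*

*Then the following statements hold with probability at least $1-N^{-2}$.*

*(a) There is exactly one stationary point $\hat\Phi$ in $\mathcal P$, and $L$ increases strictly along every ray from $\hat\Phi$ within $\mathcal P$. In particular, $\hat\Phi$ is the unique MAP estimator, and the HPD region is star-shaped about it.*

*(b) $\operatorname{sign}(\hat\Phi)=\operatorname{sign}(\Phi^0)$ and $\|\hat\Phi-\Phi^0\|_\infty\le3c_H\lambda_1$.*

*(c) For every $\Phi\in\mathcal P$,*
$$L(\Phi)-L(\hat\Phi)\ge\frac n4Q(\Phi,\hat\Phi),\qquad\|\Phi-\Phi^0\|_\infty\le C\lambda_0+\frac{L(\Phi)-L(\hat\Phi)}{n\lambda_0}.$$

To interpret the conditions, suppose that $c_I$ is bounded, as it is whenever $|||\Sigma^0|||_1$ is bounded. Condition (i) then holds for
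$$\frac1{nv_1}=C_1\delta_n,\qquad\frac1{nv_0}=C_0\delta_n,\qquad\eta=N^{-A},\tag{3.3}$$
with constants $C_1\ge C$, $C_0\ge7c_IC_1$, and $A\ge256K^2C_0^2$. These scales have the same order as in GNL; the change is in $\eta$. We have $\tau\asymp\delta_n$, so the other two conditions become
$$\theta^0_{\min}\gtrsim\sqrt{\frac{\log(p+q)}n},\qquad n\gtrsim d^2\log(p+q).$$
For comparison, the existence of one sparsistent stationary point in GNL requires $n\gtrsim(p+|S_0|+d^4)\log(p+q)$. In general $c_I\le C\sqrt d$ (Section S3). Hence, with $\alpha\asymp c_I$, condition (iii) is never stronger in order than their condition $d^2\lambda_0\lesssim1$.

If the columns of $\Phi^0$ have bounded $\ell_1$-norm, then $(d-1)\theta^0_{\min}$ is bounded. For a nonempty graph, both displayed conditions then follow from $n\gtrsim(\theta^0_{\min})^{-2}\log N$. This order is necessary for any method of graph recovery, already when there are no covariates (Wang, Wainwright and Ramchandran (2010)).

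Part (c) is an entrywise counterpart of Theorem 1 of GNL. Under (3.3), every point whose posterior density is within a fixed power of $N$ of the maximum has $\ell_\infty$-error $O(\delta_n)$.

Theorem 2 does not come from convexity, since $\rho''(\tau)\asymp-\log N$ under (3.3). The proof constructs $\hat\Phi$ by the fixed-point method of Ravikumar et al. (2011). It then shows that the slab penalty alone dominates $\nabla f(\hat\Phi)$ outside an $O(d)$-sparse set. On that set, we count the entries that have moved by an amount of order $\tau$, as in the analysis of multi-stage convex relaxation by Zhang (2013). Lemma 3 makes this count effective at any distance from $\hat\Phi$. The benefit of retaining an $\ell_1$ component in a concave penalty was noted for linear regression by Fan and Lv (2014). Its price here is a bias of order $\lambda_1$ on the nonzero entries. The constants in (3.3) depend on $K$ and $c_I$, and we have not optimized them.

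### 3.4. Global convergence of the EM algorithm

**Theorem 3.** *Under the conditions of Theorem 2, and on the same event, every sequence (2.2) with any starting value $\Phi^{(0)}\in\mathcal P$ satisfies*
$$\|\Phi^{(t)}-\hat\Phi\|_1\le p\,3^{-t/2},\qquad t\ge1.$$
*Moreover, $\operatorname{sign}(\Phi^{(t)})=\operatorname{sign}(\Phi^0)$ for all $t\ge C\log(np)$.*

### 3.5. On the necessity of the conditions on the prior

**Theorem 4.** *Let $p=1$, $\Lambda^0=1$, and $\eta\le1/2$, and let $n\to\infty$ with $q\ge n^2$ and $\log q=o(n)$.*

*(a) Let $\Theta^0=-(1,1,0,\ldots,0)^T$. Let $X$ be centered Gaussian with unit variances, correlation $2/3$ between $X^{(3)}$ and each of $X^{(1)}$ and $X^{(2)}$, and no other correlations. Take $\lambda_i=C_i\delta_n$, with a sufficiently large constant $C_1$ and any constant $C_0\ge3C_1$. If*
$$\log(1/\eta)\le C_1^2\log(N)/20,$$
*then, with probability tending to one, every MAP estimator has a false edge, and the HPD region contains at least two local modes.*

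*(b) Let $\Theta^0=0$ and $X\sim\mathcal N(0,I_q)$. If $\lambda_1=o(\delta_n)$, $\lambda_0\ge\delta_n$, and $\tau=O(\delta_n)$, then for every fixed $R$, with probability tending to one, there is a local mode with $\Lambda>R$.*

The design in (a) is that of Zhao and Yu (2006). Part (a) covers every fixed $\eta\le1/2$, so the uniqueness question in Section 3.4 of GNL has a negative answer for the hyperparameters of their Theorem 2. The same model satisfies our Theorem 2 under (3.3). The transition therefore occurs at $\log(1/\eta)\asymp\log(p+q)$. Part (b) shows that, when the crossing point is of the order of the noise level, a more diffuse slab creates distant modes.

## Supplementary Material

Sections S2–S4 are deterministic on the event of Lemma 1. On this event, $\|\nabla f(\Phi^0)\|_\infty\le\lambda_1/4$.

### S1. Proofs of Proposition 1 and Lemmas 1–3

**Proof of Proposition 1.** Differentiation gives
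$$\rho'(t)=\lambda_1+\frac{\lambda_0-\lambda_1}{1+e^{m(t-\tau)}}.$$
This yields the first claim and (a). If $\eta\le1/2$, then $\omega\ge\alpha>1$, so $\tau>0$ and $\rho'(s)\le\lambda_1+\lambda_0/\omega\le2\lambda_1$ for $s\ge2\tau$.

The difference in (b) is always at most $\lambda_0$, which suffices when $|t-s|\ge\tau/2$. Otherwise $t,s\ge3\tau/2$, and on this range $|\rho''|\le\lambda_0me^{-m\tau/2}\le2\lambda_0/\tau$. Part (c) follows from the formula for $g$ and from $1+\omega\le\alpha/\eta$. ∎

**Proof of Lemma 1.** The matrices $S-\Sigma^0$ and $\Gamma=G(\Phi^0)-\Sigma^0$ are the centered sample second moment matrices of $Z$ and of $((B^0)^TX,X)$, respectively. Both vectors are sub-Gaussian with a parameter depending only on $K$. By Bernstein's inequality, for either matrix, its bilinear form at two fixed unit vectors exceeds $t\in(0,1]$ in magnitude with probability at most $2e^{-cnt^2}$. A union bound gives (3.1) with probability at least $1-N^{-2}/2$.

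Let $s=\lceil\lambda_1^{-2}\rceil$. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(2s,N)$, with at most $(9N)^{2s}$ points in total. Since $\lambda_1\ge C\delta_n$, the logarithm of this number is a small multiple of $n$. Hence, with probability at least $1-N^{-2}/2$, all principal submatrices of $\Gamma$ of order at most $2s$ have spectral norm at most $1/(4K)$.

Split $u$ into blocks $u^{(l)}$ of $s$ coordinates in decreasing order of magnitude, as in Candes and Tao (2007). Then $\sum_l\|u^{(l)}\|_2\le\|u\|_2+\|u\|_1/\sqrt s$, so
$$|u^T\Gamma u|\le\frac1{4K}\Big(\sum_l\|u^{(l)}\|_2\Big)^2\le\frac{\|u\|_2^2+\lambda_1^2\|u\|_1^2}{2K}.$$
Together with $u^T\Sigma^0u\ge\|u\|_2^2/K$, this proves (3.2). ∎

**Proof of Lemma 2.** Let $B^*=-\Theta^*(\Lambda^*)^{-1}$ and $M=\Theta+B^*\Lambda=\Delta_\Theta+B^*\Delta_\Lambda$. Substituting $\Theta=M-B^*\Lambda$ shows that the last term of $f$ equals $\mathrm{tr}(\Lambda^{-1}M^TS_{xx}M)$ plus a linear function of $\Phi$. This trace and its gradient vanish at $\Phi^*$. With $\Lambda_t=\Lambda^*+t\Delta_\Lambda$, we have $(\Lambda^*)^{-1}-\Lambda_t^{-1}=t\Lambda_t^{-1}\Delta_\Lambda(\Lambda^*)^{-1}$. Therefore
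$$\mathcal D(\Phi,\Phi^*)=\int_0^1t\,\mathrm{tr}\{\Lambda_t^{-1}\Delta_\Lambda(\Lambda^*)^{-1}\Delta_\Lambda\}\,dt+\mathrm{tr}(\Lambda^{-1}M^TS_{xx}M).$$

Let $W$ be diagonal with $W_{jj}=\|\Lambda^*\|_2+\|\Delta_j\|_1$. The matrix $\mathrm{diag}(\|\Delta_j\|_1)-t\Delta_\Lambda$ is symmetric and diagonally dominant with nonnegative diagonal. Thus $\Lambda_t\preceq W$ and $\Lambda_t^{-1}\succeq W^{-1}$ for $0\le t\le1$. The same holds for $W=(\|\Lambda^*\|_2+\|\Delta\|_F)I$. In both cases,
$$\mathcal D(\Phi,\Phi^*)\ge\tfrac12\mathrm{tr}\big[W^{-1}\{\Delta_\Lambda(\Lambda^*)^{-1}\Delta_\Lambda+M^TS_{xx}M\}\big].$$
By (2.1), the $j$th diagonal entry of the matrix in braces is $\Delta_j^TG(\Phi^*)\Delta_j$. ∎

In particular $\mathcal D\ge0$, and so
$$\langle\nabla f(\Phi)-\nabla f(\Phi^*),\Phi-\Phi^*\rangle=\mathcal D(\Phi,\Phi^*)+\mathcal D(\Phi^*,\Phi)\ge\mathcal D(\Phi,\Phi^*).\tag{S.1}$$

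**Proof of Lemma 3.** Fix $j\le p$, write $u=\Delta_j$, and put
$$t_j=\sum_{a\in T_j}h_{aj}|u_a|,\qquad Q_j=\frac{u^TG(\Phi^*)u}{2(2K+\|u\|_1)}+\frac{\lambda_1}2\|u_{S_{0j}^c}\|_1.$$
Both terms of $Q_j$ are nonnegative. By symmetry, the left side of the claim is at most $2\lambda_0\sum_jt_j$. By Lemma 2, $\sum_jQ_j\le Q(\Phi,\Phi^*)$. It thus suffices to prove
$$2\lambda_0t_j\le Q_j/4+64K^2\lambda_0^2\|h_j\|_2^2.$$

If $\|u_{S_{0j}^c}\|_1\ge16\alpha t_j$, the second term of $Q_j$ suffices. Otherwise, since $t_j\le\sqrt k\|u\|_2$ and $d\le k$, we have $\|u\|_1\le17\alpha\sqrt k\|u\|_2$. Hence
$$u^TG(\Phi^*)u\ge\frac{\|u\|_2^2}K-2\lambda_0\|u\|_1^2\ge\frac{\|u\|_2^2}{2K},\qquad Q_j\ge\frac{\|u\|_2^2}{4K(2K+\|u\|_1)}.$$

If $\|u\|_1\le2K$, then $Q_j\ge\|u\|_2^2/(16K^2)$, and
$$2\lambda_0t_j\le2\lambda_0\|h_j\|_2\|u\|_2\le\frac{\|u\|_2^2}{64K^2}+64K^2\lambda_0^2\|h_j\|_2^2.$$

If $\|u\|_1>2K$, then $Q_j\ge\|u\|_2^2/(8K\|u\|_1)\ge\|u\|_2/(136K\alpha\sqrt k)$. Since $1088K\alpha k\lambda_0\le1$, we obtain $2\lambda_0t_j\le2\lambda_0\sqrt k\|u\|_2\le Q_j/4$. ∎

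### S2. Proof of Theorem 1

For any $\Phi\in\mathcal P$, write $\Delta=\Phi-\Phi^0$ and $Q=Q(\Phi,\Phi^0)$. Either alternative in the hypothesis gives $\lambda_1\sqrt d\le1/2$. Thus (3.2) implies
$$\|\Delta_j\|_2\le2\{2K\Delta_j^TG(\Phi^0)\Delta_j\}^{1/2}+2\lambda_1\|(\Delta_j)_{S_{0j}^c}\|_1.$$
Using $\|\Delta\|_F^2\le2\sum_{j\le p}\|\Delta_j\|_2^2$ and the second form of Lemma 2, we get $\|\Delta\|_F\le C\{(K+\|\Delta\|_F)Q\}^{1/2}+CQ$. Therefore
$$\|\Delta\|_F\le C(\sqrt Q+Q).\tag{S.2}$$

Next,
$$2\lambda_0\|\Delta_{S_0}\|_1\le Q/2+C\varepsilon_n^2.$$
If $\alpha^2d\lambda_0\le c$, this is Lemma 3 with $\Phi^*=\Phi^0$ and $h$ the indicator of $S_0$. If $\varepsilon_n\le c$, it follows from $\lambda_0\|\Delta_{S_0}\|_1\le\varepsilon_n\|\Delta\|_F$ and (S.2).

Let $F^*$ be either $F$ or an objective in (2.2). The off-diagonal penalties have slopes in $[\lambda_1,\lambda_0]$, so
$$\begin{aligned}F^*(\Phi)-F^*(\Phi^0)&\ge\mathcal D(\Phi,\Phi^0)-\tfrac{\lambda_1}4\|\Delta\|_1+\lambda_1\|\Delta_{S_0^c}\|_1-\lambda_0\|\Delta_{S_0}\|_1\\&\ge Q-2\lambda_0\|\Delta_{S_0}\|_1\ \ge\ Q/2-C\varepsilon_n^2.\end{aligned}$$
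By (S.1), the same lower bounds hold for $\langle\nabla f(\Phi)+w(\Phi)\circ z,\Delta\rangle$, for every subgradient $z$ at $\Phi$. Hence $Q\le C\varepsilon_n^2$ at all HPD points and all stationary points, and (S.2) gives the Frobenius bound.

The set $\{F^*\le F^*(\Phi^0)\}$ is bounded for the same reason. It is compact because $f\to\infty$ when $\Phi$ stays bounded and $\Lambda$ approaches a singular matrix. The required minimizers therefore exist. ∎

### S3. Construction of the mode

**Lemma S1.** *Under the conditions of Theorem 2, there is a stationary point $\hat\Phi$ satisfying part (b) of that theorem, with $\|\hat\Lambda\|_2$, $|||\hat\Lambda^{-1}|||_1$, and $|||\hat\Theta|||_1$ at most $2K$. Its nonzero off-diagonal entries have magnitude at least $2\tau$. Moreover, there is a $Cd$-sparse set $T\supseteq S_0$ such that*
$$\|\nabla f(\hat\Phi)\|_\infty\le\lambda_0/2,\qquad\|\nabla f(\hat\Phi)_{T^c}\|_\infty\le\lambda_1/2.\tag{S.3}$$

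**Proof.** *Step 1: the Hessian.* For $D\in\mathcal V$, put $M=D_\Theta+B^0D_\Lambda$. Differentiating (2.1) and taking expectations gives
$$(HD)_{xy}=\Sigma^0_{xx}M\Psi,\qquad(HD)_{yy}=\Psi D_\Lambda\Psi+(B^0)^T(HD)_{xy}+(HD)_{xy}^TB^0.\tag{S.4}$$
Hence $\langle HD,D\rangle=\mathrm{tr}(\Psi D_\Lambda\Psi D_\Lambda)+2\,\mathrm{tr}(\Psi M^T\Sigma^0_{xx}M)>0$ for $D\ne0$, so $H_{S_0S_0}$ is invertible.

Let $\Xi(D)$ be the $N\times p$ matrix with blocks
$$\Xi_y=\tfrac12\Psi D_\Lambda\Psi+(B^0)^T\Sigma^0_{xx}M\Psi,\qquad\Xi_x=\Sigma^0_{xx}M\Psi.$$
Then $(HD)_{yy}=\Xi_y+\Xi_y^T$ and $(HD)_{xy}=\Xi_x$. The largest column $\ell_2$-norm of a matrix grows by at most the factor $\|P\|_2$ under left multiplication by $P$, and by at most $|||P|||_1$ under right multiplication by $P$. Therefore, for $D$ supported on $S_0$,
$$\max_j\|\Xi(D)_j\|_2\le C\sqrt d\,\|D\|_\infty.\tag{S.5}$$
This proves $c_I\le C\sqrt d$. Since $\Sigma^0_{xx}M=\Sigma^0_{xx}D_\Theta+\Sigma^0_{xy}D_\Lambda$, (S.4) also shows that $c_I$ is bounded when $|||\Sigma^0|||_1$ is.

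*Step 2: the remainder.* Let $\mathcal B$ be the compact convex set of $D\in\mathcal V$ supported on $S_0$ with $\|(HD)_{S_0}\|_\infty\le3\lambda_1$. For $D\in\mathcal B$,
$$\|D\|_\infty\le3c_H\lambda_1\le\tau,\qquad\|HD\|_\infty\le3c_I\lambda_1,$$
and, by (iii),
$$\max\{|||D_\Lambda|||_1,|||D_\Theta|||_1\}\le3Kd\lambda_1\le1/(2K).$$
Thus $\Phi=\Phi^0+D$ lies in $\mathcal P$. By (ii), it has the signs of $\Phi^0$, and its nonzero off-diagonal entries have magnitude at least $2\tau$. It satisfies the three norm bounds of the lemma, the one for $\Lambda^{-1}$ by a Neumann series.

Put $U=D_\Lambda\Lambda^{-1}$ and $V=B-B^0=-M\Lambda^{-1}$. Then $\Lambda^{-1}=\Psi(I-U)$ and $|||U|||_1+|||V|||_1\le Cd\lambda_1$. Let $\mathcal R(D)=\nabla f(\Phi)-\nabla f(\Phi^0)-HD$. From (2.1) and (S.4),
$$\begin{aligned}\mathcal R_{xy}&=-(HD)_{xy}U-(S_{xx}-\Sigma^0_{xx})V,\\ \mathcal R_{yy}&=-\Psi D_\Lambda\Psi U+(B^0)^T\mathcal R_{xy}+\mathcal R_{xy}^TB^0+V^T\{(HD)_{xy}+\mathcal R_{xy}\}.\end{aligned}$$
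Apply the inequality $\|PP'\|_\infty\le\|P\|_\infty|||P'|||_1$ and its transpose, together with (3.1) and $|||B^0|||_1\le K^2$. Since $c_I\lambda_1\le\lambda_0$, condition (iii) gives
$$\|\mathcal R(D)\|_\infty\le Cc_Id\lambda_1^2\le\lambda_1/8.$$

*Step 3: the fixed point.* Map $D\in\mathcal B$ to the matrix $D'$ supported on $S_0$ that solves
$$(HD')_{S_0}=-\{\nabla f(\Phi^0)+\mathcal R(D)+w(\Phi^0+D)\circ\operatorname{sign}(\Phi^0)\}_{S_0}.$$
By Proposition 1(b), the entries on the right have magnitude at most $\lambda_1/4+\lambda_1/8+2\lambda_1\le3\lambda_1$. The map is therefore a continuous self-map of $\mathcal B$, and Brouwer's theorem gives a fixed point $\hat D$.

The point $\hat\Phi=\Phi^0+\hat D$ satisfies the stationarity equations on $S_0$. For all pairs,
$$|\nabla f(\hat\Phi)_{ab}|\le3\lambda_1/8+|(H\hat D)_{ab}|\le(3/8+3c_I)\lambda_1\le\lambda_0/2.\tag{S.6}$$
Since $\lambda_0/2<\rho'(0)$, the point $\hat\Phi$ is stationary.

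Finally, let $T$ be generated by the sets $T_j=S_{0j}\cup\{a:|\Xi(\hat D)_{aj}|>\lambda_1/16\}$. By (S.5), $|T_j|\le Cd$. Outside $T$ we have $|(H\hat D)_{ab}|\le\lambda_1/8$, and the first inequality in (S.6) completes (S.3). ∎

### S4. Proofs of Theorems 2 and 3

By (S.3) and (3.1), $\|G(\hat\Phi)-\Sigma^0\|_\infty\le2\lambda_0$. By (iii), Lemma 3 thus applies with $\Phi^*=\hat\Phi$ and $k=Cd$. For $\Phi\in\mathcal P$, now write $\Delta=\Phi-\hat\Phi$ and $Q(\Phi)=Q(\Phi,\hat\Phi)$, and define
$$J(\Phi)=\langle\nabla f(\Phi)-\nabla f(\hat\Phi),\Delta\rangle+\frac{\lambda_1}2\|\Delta_{S_0^c}\|_1,$$
$$h(\Phi)_{ab}=\mathbf 1\{(a,b)\in T\}\min\{1,2|\Delta_{ab}|/\tau\},\qquad E(\Phi)=64K^2\lambda_0^2\|h(\Phi)\|_F^2.$$
By (S.1), $J\ge Q$. Because $|\Delta_{ab}|\ge\tau h(\Phi)_{ab}/2$ and $\tau\ge256K^2\lambda_0$, Lemma 3 gives
$$2E(\Phi)\le\lambda_0\sum_{a,b}h(\Phi)_{ab}|\Delta_{ab}|\le Q(\Phi)/4+E(\Phi).$$
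Together with $|T|\le Cpd$, this shows that
$$E(\Phi)\le\min\{Q(\Phi)/4,\ C\lambda_0^2pd\}.\tag{S.7}$$

**Lemma S2.** *Let $\Phi,\Phi'\in\mathcal P$, and let $z'$ be any subgradient of the $\ell_1$-norm at $\Phi'$. Then*
$$\langle\nabla f(\Phi')+w(\Phi)\circ z',\Phi'-\hat\Phi\rangle\ge J(\Phi')-Q(\Phi')/4-E(\Phi).$$

**Proof.** Write $\Delta'=\Phi'-\hat\Phi$, $w=w(\Phi)$, and $h=h(\Phi)$. We claim that, for every pair,
$$\{\nabla f(\hat\Phi)_{ab}+w_{ab}z'_{ab}\}\Delta'_{ab}\ge\Big(\frac{\lambda_1}2\mathbf 1\{(a,b)\notin S_0\}-\lambda_0h_{ab}\Big)|\Delta'_{ab}|.\tag{S.8}$$
On the diagonal, the left side is zero.

For an off-diagonal pair in $S_0$, we have $\nabla f(\hat\Phi)_{ab}=-\hat w\hat z$, where $\hat w=\rho'(|\hat\Phi_{ab}|)$ and $\hat z=\operatorname{sign}(\hat\Phi_{ab})$. The left side equals
$$w_{ab}(z'_{ab}-\hat z)\Delta'_{ab}+(w_{ab}-\hat w)\hat z\Delta'_{ab}.$$
The first term is nonnegative by monotonicity of the subdifferential. In the second, $|w_{ab}-\hat w|\le\lambda_0h_{ab}$ by Proposition 1(b).

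For a pair outside $S_0$, the left side is at least $(w_{ab}-|\nabla f(\hat\Phi)_{ab}|)|\Delta'_{ab}|$. We bound the first factor using (S.3).

- Outside $T$, it is at least $\lambda_1-\lambda_1/2$.
- In $T$ with $|\Phi_{ab}|\le\tau$, it is at least $\lambda_1/2$ by Proposition 1(a).
- In $T$ with $|\Phi_{ab}|>\tau$, it is at least $\lambda_1-\lambda_0/2$, and $h_{ab}=1$.

This proves (S.8). Summing over all pairs shows that the left side of the lemma is at least $J(\Phi')-\lambda_0\sum_{a,b}h_{ab}|\Delta'_{ab}|$. Lemma 3, applied at $\Phi'$, completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $h$ equal to $\theta\in(0,1]$ on one symmetric pair and zero elsewhere. This gives
$$\lambda_0\theta\|\Delta\|_\infty\le Q(\Phi)/4+128K^2\lambda_0^2\theta^2.\tag{S.9}$$
Taking $\theta$ small shows that $Q(\Phi)>0$ whenever $\Phi\ne\hat\Phi$. Lemma S2 with $\Phi'=\Phi$, together with (S.7) and $J\ge Q$, now yields
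$$\langle\nabla f(\Phi)+w(\Phi)\circ z,\Phi-\hat\Phi\rangle\ge J(\Phi)/2>0\tag{S.10}$$
for every $\Phi\ne\hat\Phi$ and every subgradient $z$ at $\Phi$. Hence no other point is stationary.

Fix $\Phi\neq\hat\Phi$ and let $\Phi_t=\hat\Phi+t\Delta$. The function $F(\Phi_t)$ is continuous and piecewise smooth on $[0,1]$. Except at finitely many $t$, the left side of (S.10) at $\Phi_t$ equals $t\,dF(\Phi_t)/dt$. Also, $J(\Phi_t)=t\,dQ(\Phi_t)/dt$. Therefore
$$\frac{d}{dt}F(\Phi_t)\ge\frac12\frac{d}{dt}Q(\Phi_t)>0.$$
This proves (a), and (b) is contained in Lemma S1. Integration over $[0,1]$ gives the first inequality in (c). The second follows from the first, from (S.9) with $\theta=1$, and from (b). ∎

**Proof of Theorem 3.** The iterates exist by Theorem 1. Take $\Phi=\Phi^{(t)}$ and $\Phi'=\Phi^{(t+1)}$ in Lemma S2. The optimality condition for (2.2) makes the left side zero for some $z'$, so $\frac34Q(\Phi^{(t+1)})\le E(\Phi^{(t)})$. Use the second bound in (S.7) for the first step, and the first bound afterward. This gives
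$$Q(\Phi^{(t)})\le C\lambda_0^2pd\,3^{-t},\qquad t\ge1.$$

Write $\Delta^{(t)}=\Phi^{(t)}-\hat\Phi$. Lemma 3 with $h=3^{-t/2}\mathbf 1_{S_0}$ and $|S_0|\le2pd$ gives $\|\Delta^{(t)}_{S_0}\|_1\le C\lambda_0pd\,3^{-t/2}$. Also, $\|\Delta^{(t)}_{S_0^c}\|_1\le2Q(\Phi^{(t)})/\lambda_1$. Hence, by (iii),
$$\|\Delta^{(t)}\|_1\le C\alpha\lambda_0pd\,3^{-t/2}\le p\,3^{-t/2}.$$

If $\|\Delta\|_1\le1/(4K)$, the norm bounds in Lemma S1 and a Neumann series give $|||\Lambda^{-1}-\hat\Lambda^{-1}|||_1+|||B-\hat B|||_1\le C\|\Delta\|_1$. Since $\|S_{xx}\|_\infty\le2K$, (2.1) then implies
$$\|\nabla f(\Phi)-\nabla f(\hat\Phi)\|_\infty\le C\|\Delta\|_1.$$

Now let $t\ge C\log(np)$. Because $\lambda_1\ge n^{-1/2}$, both $\|\Delta^{(t-1)}\|_1$ and $\|\Delta^{(t)}\|_1$ are at most a small multiple of $\lambda_1$, and in particular at most $\tau$. The signs on $S_0$ are therefore correct. Outside $S_0$, (S.3) and Proposition 1(a) give
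$$|\nabla f(\Phi^{(t)})_{ab}|<(\lambda_0+\lambda_1)/2\le w(\Phi^{(t-1)})_{ab}.$$
The optimality condition forces $\Phi^{(t)}_{ab}=0$. ∎

### S5. Proof of Theorem 4

We use the following criterion twice. Suppose that $\Phi$ locally minimizes $F$ among matrices with the same support, and that $|\nabla f(\Phi)_{ab}|<\rho'(0)$ off that support. Then $\Phi$ is a local mode. Indeed, near $\Phi$, setting the entries off the support to zero does not increase $F$, by continuity of $\nabla f$ and $\rho'$.

**Part (a).** Assumption 1 holds with a fixed $K$, and $\varepsilon_n\to0$. By Section S2, with probability tending to one, the HPD region is compact and shrinks to $\Phi^0$. Let $\check\Phi$ minimize $F$ among matrices supported on $S_0$. It belongs to the HPD region, so $\check\Phi\to\Phi^0$.

Let $\gamma$ and $\xi$ be the $xy$-blocks of $\nabla f(\check\Phi)$ and $\nabla f(\Phi^0)$. Then
$$\gamma=\xi-S_{xx}(\check B-B^0).$$
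Since $\tau\to0$ and $m\to\infty$, stationarity on $S_0$ gives $\gamma_a=\rho'(|\check\Theta_a|)=(1+o_P(1))\lambda_1$ for $a=1,2$. For $a\le3$, we have $\xi_a=O_P(n^{-1/2})=o_P(\lambda_1)$. By (3.1), the first two entries of $\check B-B^0$ therefore equal $-(1+o_P(1))\lambda_1$; the others vanish. Using (3.1) again,
$$\gamma_3=(4/3+o_P(1))\lambda_1,\qquad\max_{a>3}|\gamma_a|\le(1/4+o_P(1))\lambda_1.$$
As $\rho'(0)\ge(\lambda_0+\lambda_1)/2\ge2\lambda_1$, the criterion shows that $\check\Phi$ is a local mode.

Now change $\check\Theta_3$ from zero to $-t$, with $t=\lambda_1/3$. By Proposition 1(c), $F$ changes by
$$-2\gamma_3t+\frac{(S_{xx})_{33}}{\check\Lambda}t^2+2\lambda_1t+2g(t)\le\Big(-\frac19+\frac1{10}+o_P(1)\Big)\lambda_1^2.$$
This is negative with probability tending to one. Hence no MAP estimator is supported on $S_0$. A MAP estimator exists by Theorem 1, and it is a second local mode in the HPD region.

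**Part (b).** Let $\mathbf y$ and $\mathbf X$ be the response vector and the design matrix. Then
$$f(\Phi)=-\log\Lambda+\Lambda\|\mathbf y-\mathbf XB\|_2^2/n,\qquad\Theta=-\Lambda B.$$
Put $\zeta=\delta_n^2/32$ and $\tilde g(t)=g(\max\{t,\tau\})-g(\tau)$. By Proposition 1(c), $0\le\tilde g\le n^{-1}\log2=o(\zeta)$. Define
$$\tilde F(\Phi)=f(\Phi)+2\sum_{a=1}^q\big\{\lambda_1|\Theta_a|+\zeta\mathbf 1(\Theta_a\ne0)+\tilde g(|\Theta_a|)\big\}.$$
This function is lower semicontinuous. It is at least $-\log\Lambda+\sigma\Lambda+\lambda_1\|\Theta\|_1$, where $\sigma=\min_B\{\|\mathbf y-\mathbf XB\|_2^2/n+\lambda_1\|B\|_1\}$ is positive almost surely. It therefore has a minimizer $\Phi^*$. We show that $\Lambda^*$ is large and that $\Phi^*$ is a local mode.

*Step 1: $\Lambda^*$ is large.* Fix a large constant $\beta$. Let $k=\lceil4\beta/\delta_n^2\rceil$, which is eventually at most $n$. Choose $k$ disjoint blocks of $\lfloor\sqrt q\rfloor$ columns of $\mathbf X$. Starting from $r_0=\mathbf y$, run the following form of matching pursuit (Mallat and Zhang (1993)). With $\nu_t=\|r_t\|_2/\sqrt n$, let $x_t$ maximize $x^Tr_{t-1}$ over block $t$, and set
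$$r_t=r_{t-1}-(\nu_{t-1}\delta_n/\sqrt8)\,x_t.$$

Given $r_{t-1}$, the variables $x^Tr_{t-1}/\|r_{t-1}\|_2$ in block $t$ are independent standard normal. For large $N$, each exceeds $\sqrt{\log(N)/2}$ with probability at least $N^{-1/3}$. Thus $x_t^Tr_{t-1}/n\ge\nu_{t-1}\delta_n/\sqrt2$ for all $t\le k$, except with probability at most $n\exp(-\lfloor\sqrt q\rfloor N^{-1/3})\to0$. With probability tending to one, all diagonal entries of $S$ are also at most two.

On these events, $\nu_t^2\le(1-\delta_n^2/4)\nu_{t-1}^2$ and $\nu_0^2\le2$. The resulting coefficient vector $B$ has $k$ nonzero entries, and
$$\|\mathbf y-\mathbf XB\|_2^2/n\le2e^{-\beta},\qquad\|B\|_1\le\frac{\delta_n}2\sum_{t\ge0}(1-\delta_n^2/8)^t=\frac4{\delta_n}.$$
Evaluating $\tilde F$ at this $B$ and $\Lambda=e^\beta$ gives
$$\min\tilde F\le-\beta+2+8e^\beta\lambda_1/\delta_n+2k\zeta(1+o(1))=-3\beta/4+2+o(1).$$
Since $\tilde F\ge-\log\Lambda$, we conclude that $\Lambda^*\ge e^{3\beta/4-3}$ for large $n$. Choose $\beta$ so that this forces $\Lambda^*>\max\{R,1\}$ and $\delta_n\sqrt{\Lambda^*}/8>\tau$, which is possible because $\tau=O(\delta_n)$.

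*Step 2: $\Phi^*$ is a local mode.* Fix $a$, and vary only $\Theta_a=t$. Up to a constant, $f+2\lambda_1|t|$ equals
$$\phi(t)=st^2+2\gamma t+2\lambda_1|t|,$$
where $s=(S_{xx})_{aa}/\Lambda^*\le2/\Lambda^*$ and $\gamma$ is the corresponding entry of $\nabla f$ at $t=0$. The minimizer $t^*$ of $\phi$ satisfies
$$s|t^*|=(|\gamma|-\lambda_1)_+,\qquad\phi(0)-\phi(t^*)=s(t^*)^2,\qquad\phi(t)-\phi(t^*)\ge s(t-t^*)^2.$$

Suppose that $\Theta_a^*\ne0$. Comparing $\tilde F(\Phi^*)$ with the value at $t=0$ gives $s(t^*)^2\ge2\zeta$. Comparing it with the value at $t=t^*$ gives $s(\Theta_a^*-t^*)^2\le2n^{-1}\log2=o(\zeta)$. Hence
$$|\Theta_a^*|\ge\sqrt{\zeta/s}\ge\delta_n\sqrt{\Lambda^*}/8>\tau.$$

Suppose that $\Theta_a^*=0$. Comparison with $t=t^*$ gives $s(t^*)^2\le3\zeta$. Hence, for large $n$,
$$|\gamma|\le\lambda_1+\sqrt{3s\zeta}\le\lambda_1+\sqrt{3/16}\,\delta_n<\delta_n/2\le\rho'(0).$$

All nonzero entries of $\Theta^*$ exceed $\tau$ in magnitude, so $F-\tilde F$ is locally constant among matrices with the support of $\Phi^*$. The criterion now shows that $\Phi^*$ is a local mode. ∎
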